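\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\trc}{trace}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\tr}{^{\intercal}}
\newcommand{\itr}{^{-\intercal}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Size of Approximate Convex Hulls of Permutation-Invariant Sets
and an Application to Sparse PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kim, Tawarmalani, and Richard convexify a permutation-invariant set when the
convex hull of its sorted points is known. We show that this hypothesis is
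unnecessary if a small error is allowed, and that the permuted objects may be
vectors. Consider a compact set that is invariant under permutations of $n$
blocks of $d$ variables and has $p$ further variables, with $d$ and $p$ fixed.
Measure the error $\eps$ of a relaxation relative to the range of each linear
objective, and let $\Gamma=\binom{n+M}{n}$ with $M=\lceil\eps^{-d/2}\rceil$.
First, we prove that every such set has a linear programming relaxation of size
$\Gamma^{O(1)}\le n^{O(\eps^{-d/2})}$, which can be computed from an oracle for
linear optimization over the set. Second, for large $n$ and small $\eps$, we
prove that some of these sets require size $\Gamma^{\Omega(1)}$ even of
semidefinite relaxations. The worst-case size is thus determined up to a
constant power, jointly in $n$ and $\eps$. Third, we transfer the case $d=1$ to
symmetric norms and to semidefinite relaxations of compact sets of matrices
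defined by their spectra. Finally, for sparse PCA with a fixed number of
components on a common support, we approximate the convex hull of the feasible
set within any fixed factor $1+\eps$ by a linear program of polynomial size.
\end{abstract}

\noindent\textbf{Keywords:} Convexification, permutation-invariant sets,
extended formulations, semidefinite lower bounds, sparse PCA

\section{Introduction}\label{sec:intro}

We study how large a convex relaxation of a set must be when nothing is known
about the set except its symmetry. Write the points of $(\R^d)^n\times\R^p$ as
$s=(x_1,\dots,x_n,z)$, and call the vectors $x_i\in\R^d$ the \emph{blocks} of
$s$. A permutation $\pi$ acts by reordering the blocks. A set $S$ is
\emph{permutation-invariant} if $\pi S=S$ for every $\pi$.

For $d=1$, Kim, Tawarmalani, and Richard \cite{KTR} showed that $\conv(S)$ is
obtained by adding majorization constraints to a description of
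$\conv(S\cap\{x_1\ge\dots\ge x_n\})$. They derived compact formulations for
sparse norm balls, rank-constrained matrices, and envelopes of monomials.
Related exact results treat symmetric multilinear polynomials \cite{XAG} and
polar representations \cite{BKM}. Two questions remain. First, the method needs
the convex hull of the sorted points, which must be found anew for each set. It
does not say whether symmetry alone guarantees a small formulation. Second, the
interchangeable objects of a model often carry several variables each. Examples
are a variable with its indicator, a variable with its square, the loads of one
of $n$ identical machines, and a row of a matrix of principal components.
Vectors have no suitable sorted order. Moreover, an exchange of two blocks is
not a reflection when $d\ge2$, so the constructions of \cite{KP} do not apply.

We answer both questions for approximate hulls. Call a convex set $R\supseteq S$
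an \emph{$\eps$-relaxation} if, for every linear objective, the maximum over $R$
exceeds the maximum over $S$ by at most $\eps$ times the range of the objective
on $S$. This criterion is affine-invariant, and it is customary in nonconvex
optimization \cite{Vav} and in computational geometry \cite{AHV}. When $S=-S$,
it says that $R\subseteq(1+2\eps)\conv(S)$. Let
\begin{equation}\label{eq:Gamma}
M=\lceil\eps^{-d/2}\rceil,\qquad \Gamma=\Gamma_d(n,\eps)=\binom{n+M}{n}.
\end{equation}
For fixed $d$ and $p$, we prove that every compact permutation-invariant set has
an $\eps$-relaxation given by a linear program of size $\Gamma^{O(1)}$
(Theorem~\ref{thm:lp}). The set need not be convex, connected, or semialgebraic.
For all large $n$ and small $\eps$, we also prove that some such set has no
semidefinite $\eps$-relaxation of size below $\Gamma^{\Omega(1)}$
(Theorem~\ref{thm:lower}). In this range the worst-case size is therefore
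\[
n^{\Theta(\eps^{-d/2})}\ \text{ if } n\ge M^2,
\qquad\text{and}\qquad
2^{\Theta(n)}\ \text{ if } \eps=n^{-2/d}.
\]
Permutation-invariance thus yields polynomial size at every fixed accuracy,
although it does not yield compact exact formulations. Sign-invariance has no
such effect: Rudelson \cite{Rud} showed that sign-invariant convex bodies can
require linear formulations of exponential size at any fixed accuracy.

The closest earlier results known to us concern norms on $\R^n$ that are both
sign- and permutation-invariant. Andoni, Nguyen, Nikolov, Razenshteyn, and
Waingarten \cite{ANNRW} approximate such a norm within $1+\eps$ by a maximum of
$n^{O(\eps^{-1}\log(1/\eps))}$ ordered norms, and Chakrabarty and Swamy
\cite{CS} use a similar reduction. These arguments round the sorted absolute
values of a vector. In their setting we obtain the optimal order $\eps^{-1/2}$
of the exponent. We know of no earlier polynomial bound for general sets with
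$d\ge2$.

Our construction starts from the nearest-point method of Dudley \cite{Dud} and
of Bronshtein and Ivanov \cite{BI}; see also \cite{Min}. If $s$ maximizes the
objective $c$ over $S$, then $s$ is the point of $S$ nearest to $s+c$. Rounding
$s+c$ by $\sqrt\eps$ and projecting back to $S$ loses only $O(\eps)$ in the
objective. In high dimension, however, there need not be one Euclidean structure
in which all the relevant $s$ and $c$ are short. We let the structure depend on
the pair $(s,c)$. Symmetry allows us to split the blocks into about $\log_2 n$
groups, each with its own Euclidean norm on $\R^d$, so that both vectors have
bounded length. The norms come from nested sets, and for this reason
polynomially many choices serve all pairs. Within a group, only the distribution
of the blocks matters, and $O(M)$ bits describe it accurately enough.

Section~\ref{sec:upper} carries out this construction. Section~\ref{sec:lower}
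proves the lower bound and shows that two natural strengthenings of the upper
bound are false. Section~\ref{sec:spectral} treats norms and sets of matrices.
Section~\ref{sec:spca} gives the application to sparse principal component
analysis (sparse PCA).

\section{Approximate convex hull of permutation-invariant sets}\label{sec:upper}

Throughout, $n\ge2$ and $0<\eps\le1/2$. Implied constants depend only on $d$ and
$p$. We write $\|\cdot\|$ for the Euclidean norm of a vector and for the
operator norm of a linear map. For a bounded nonempty set $S$, let
\[
h_S(c)=\sup_{s\in S}\ip{c}{s},\qquad w_S(c)=h_S(c)+h_S(-c).
\]

\begin{definition}
A convex set $R\supseteq S$ is an \emph{$\eps$-relaxation} of $S$ if
$h_R(c)\le h_S(c)+\eps\,w_S(c)$ for all $c$. A \emph{linear formulation of size
$r$} expresses $R$ as an affine image of an affine section of $\R^r_+$. A
\emph{semidefinite formulation of size $r$} does the same with the cone of
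$r\times r$ positive semidefinite matrices.
\end{definition}

Linear formulations are semidefinite formulations with diagonal matrices. A
\emph{$\theta$-oracle} for $S$ takes $c$ and returns $s\in S$ with
$\ip{c}{s}\ge h_S(c)-\theta\,w_S(c)$. It provides a $\theta$-oracle for every
linear image of $S$. Running times count oracle calls, comparisons, and
arithmetic operations on real numbers.

For positive integers $a$ and $b$, let
$\psi(a,b)=\log\binom{a+b}{a}=\sum_{i=1}^a\log(1+b/i)$. This function is
symmetric and increasing. Bernoulli's inequality and the usual bounds on
binomial coefficients give
\begin{equation}\label{eq:psi}
\psi(a,kb)\le k\psi(a,b)\quad(k=1,2,\dots),\qquad
a\log\Bigl(1+\frac ba\Bigr)\le\psi(a,b)\le3a\log\Bigl(1+\frac ba\Bigr)
\quad(a\le b).
\end{equation}
Hence a constant factor in $\eps$ changes $\Gamma$ by at most a constant power.
Since $\Gamma\ge n+M$, every polynomial in $n$ and $1/\eps$ is at most
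$\Gamma^{O(1)}$.

Let $L=\lfloor\log_2n\rfloor$. We split the indices into the \emph{levels}
$J_l=\{i\le n\mid 2^l\le i<2^{l+1}\}$, $l=0,\dots,L$. For
$f_1\ge\dots\ge f_n\ge0$ we have
\begin{equation}\label{eq:condense}
\sum_{l=0}^L2^lf_{2^l}\le2\sum_{i=1}^nf_i.
\end{equation}

The first lemma extracts the consequence of symmetry that replaces sorting. It
will be applied to the inner products between the blocks of an objective and the
blocks of a point.

\begin{lemma}\label{lem:order}
Let $A$ be an $n\times n$ matrix with zero row and column sums such that
$|\sum_iA_{i\pi(i)}|\le1$ for every permutation $\pi$. Then $|A_{ij}|\le1$ for
all $i,j$. Further, after one permutation is applied to both rows and columns,
the numbers $\gamma_k=\max_{i,j\ge k}|A_{ij}|$ satisfy $\sum_{k=1}^n\gamma_k\le8$.
\end{lemma}

\begin{proof}
Let $\sigma:I\to J$ be a bijection between index sets of size $k$, where
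$0<k<n$. Let $\mu$ be the sum of the entries in $I\times J$. Since row and
column sums vanish, the entries in $I^c\times J^c$ also sum to $\mu$. Average
the hypothesis, first over the permutations that map $I$ onto $J$, and then over
those that extend $\sigma$. This gives
\[
|\mu|\Bigl(\frac1k+\frac1{n-k}\Bigr)\le1,\qquad
\Bigl|\sum_{i\in I}A_{i\sigma(i)}+\frac{\mu}{n-k}\Bigr|\le1.
\]
The first inequality with $k=1$ shows that $|A_{ij}|\le1$. Together they show
that $|\sum_{i\in I}A_{i\sigma(i)}|\le2$, which also holds for $k=n$. Treating
positive and negative entries separately, we find that any entries in distinct
rows and distinct columns have absolute values summing to at most $4$.

Now number the indices greedily. Among the unnumbered indices, select $i$ and
$j$, possibly equal, that maximize $|A_{ij}|$, and give them the next one or two
numbers. The corresponding values $\gamma_k$ are at most $|A_{ij}|$. The
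selected entries lie in distinct rows and distinct columns, so
$\sum_k\gamma_k\le2\cdot4$.
\end{proof}

We next choose a Euclidean norm for each level. Rounding the norms independently
would leave $n^{O(\log n)}$ possibilities. We instead record the steps of a
single run of a procedure that resembles the ellipsoid method.

\begin{lemma}\label{lem:frames}
Let $0<\delta\le1/n$. In time $\delta^{-O(1)}$, one can produce a list
$\mathcal E$ of sequences $(E_0,\dots,E_L)$ of invertible $d\times d$ matrices,
with $\|E_l\|\le1/\delta$, that has the following property. For all
$u_1,\dots,u_n$ in the unit ball of $\R^d$, some sequence in $\mathcal E$
satisfies, for every $l$,
\begin{align}
\|E_lu_i\|&\le1&&\text{for all }i\ge2^l,\label{eq:frame1}\\
\|E_l\itr a\|&\le2^{d+2}\max\Bigl\{\max_{i\ge2^l}|\ip{a}{u_i}|,\ \delta\|a\|\Bigr\}
&&\text{for all }a\in\R^d.\label{eq:frame2}
\end{align}
\end{lemma}

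\begin{proof}
Let $\mathbb B$ be the unit ball. Fix a finite set $\mathcal N$ of unit vectors
such that every unit vector is within $2^{-d-2}$ of one of them. For
$e\in\mathcal N$, let $G_e=2^dee\tr+\frac12(I-ee\tr)$, so that $\det G_e=2$.
The sets $Z_l=\{u_i\mid i\ge2^l\}\cup\delta\mathbb B$ decrease with $l$.

Start with $E=I$, and do the following for $l=0,\dots,L$. As long as some
$e\in\mathcal N$ has $G_eEZ_l\subseteq\mathbb B$, replace $E$ by $G_eE$. Then
set $E_l=E$. The inclusion $EZ_l\subseteq\mathbb B$ holds at all times. This
proves \eqref{eq:frame1} and $\|E\|\le1/\delta$. In particular
$\det E\le\delta^{-d}$, so the whole run has at most $d\log_2(1/\delta)$
replacements. The run is described by a word of length $O(\log(1/\delta))$ whose
letters are the elements of $\mathcal N$ and a symbol that ends a level. Let
$\mathcal E$ consist of the sequences that are described by such words and obey
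the norm bound.

Suppose that a unit vector $g$ has $|\ip{g}{E_ly}|\le2^{-d-2}$ for all
$y\in Z_l$. The nearest $e\in\mathcal N$ then has $|\ip{e}{E_ly}|\le2^{-d-1}$.
Hence $\|G_eE_ly\|\le\frac12+\frac12$ for all $y\in Z_l$, and level $l$ would
not have ended. So no such $g$ exists. For $a\ne0$, the choice
$g=E_l\itr a/\|E_l\itr a\|$ yields \eqref{eq:frame2}.
\end{proof}

The third lemma counts tuples up to reordering. Its proof uses the standard
dyadic matching from the study of empirical measures; see, for example,
\cite{WB}.

\begin{lemma}\label{lem:tuples}
Let $\rho=1+2^{d+2}$ and $\eta=\eps/35$. For $1\le m\le n$, one can produce in
time $\Gamma^{O(1)}$ a list $\mathcal F_m$ of $m$-tuples of points of
$[-\rho,\rho]^d$ such that
\[
\log|\mathcal F_m|=O\bigl(m\log(1+M/m)\bigr),
\]
and every $m$-tuple $(\xi_i)$ in $[-\rho,\rho]^d$ satisfies, after reordering,
$\sum_i\|\xi_i-\zeta_i\|^2\le\eta m$ for some $(\zeta_i)\in\mathcal F_m$.
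\end{lemma}

\begin{proof}
Let $k$ be the least integer with $36d\rho^24^{-k}\le\eta$, and let
$\nu=2^{dk}=O(M)$. For $0\le j\le k$, partition the cube into $2^{dj}$ dyadic
cells of depth $j$. Their squared diameter is $4d\rho^24^{-j}$. If $m\le\nu$,
list all multisets of $m$ centers of cells of depth $k$. This list is accurate
enough, and its length is bounded as claimed by \eqref{eq:psi}.

Let $m>\nu$. Denote by $n_Q$ the number of points of a tuple in the cell $Q$.
The \emph{record} of the tuple consists of the integers
$\lfloor 8^{k-j}2^{dj}n_Q/m\rfloor$, one for each cell $Q$ of each depth
$j=1,\dots,k$. At depth $j$ there are $2^{dj}$ such integers, and their sum is
at most $8^{k-j}2^{dj}$. The logarithm of the number of candidate records is
therefore at most
\[
\sum_{j=1}^k3\cdot2^{dj}\log(1+8^{k-j})=O(\nu)=O\bigl(m\log(1+M/m)\bigr).
\]
For each record that occurs, list one tuple of cell centers with that record. A
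record confines each $n_Q$ to an interval of integers. So such a tuple is found,
if it exists, by adding and intersecting intervals from the finest cells upward
and then assigning counts downward.

Consider two tuples with the same record. Match as many of their points as
possible within cells of depth $k$, then as many remaining points as possible
within cells of depth $k-1$, and so on. After depth $j$, at most
$\sum_Q|n_Q-n'_Q|\le8^{j-k}m$ points remain, where $Q$ runs over the cells of
depth $j$. The squared distances of the matched pairs sum to at most
\[
4d\rho^2m\Bigl(4^{-k}+\sum_{j=1}^k8^{j-k}4^{1-j}\Bigr)\le36d\rho^24^{-k}m\le\eta m.
\qedhere
\]
\end{proof}

To remove the dependence on the scale of $S$, we use a rounding procedure in the
style of Betke and Henk \cite{BH}. Below, $B^+$ is the pseudoinverse of $B$.

\begin{lemma}\label{lem:coords}
Let $Y\subseteq\R^k$ be compact and nonempty. With $2k$ calls to a
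$\frac14$-oracle for $Y$, one can find a $k\times k$ matrix $B$, with columns in
$3^k(Y-Y)$, such that $BB^+y=y$ and $\|B^+y\|\le1$ for all $y\in\conv(Y-Y)$.
\end{lemma}

\begin{proof}
For $j=1,\dots,k$, choose $g^j\ne0$ orthogonal to $y^1,\dots,y^{j-1}$. Calls for
$g^j$ and $-g^j$ give $y^j\in Y-Y$ with $\ip{g^j}{y^j}\ge w_Y(g^j)/2$. If this
inner product is zero, then $g^j$ is orthogonal to $Y-Y$. In that case call $j$
idle and reset $y^j=g^j$. The vectors $y^j$ form a basis of $\R^k$.

Let $y=\sum_j\lambda_jy^j$ belong to $Y-Y$. An idle $y^j$ is orthogonal to $y$
and to all other basis vectors, so $\lambda_j=0$. For any other $j$, the inner
product with $g^j$ gives $|\lambda_j|\le2+2\sum_{i>j}|\lambda_i|$. By downward
induction, $\sum_j|\lambda_j|\le3^k$. Let column $j$ of $B$ be zero if $j$ is
idle, and $3^ky^j$ otherwise. Then $B^+y=3^{-k}\lambda$. The conclusions extend
to the convex hull.
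\end{proof}

We now combine the lemmas. The result is a short list of quadratic functions
that can stand in for all linear objectives.

\begin{proposition}\label{prop:quadratics}
Let $S\subseteq(\R^d)^n\times\R^p$ be nonempty, compact, and
permutation-invariant. Given a $\frac14$-oracle for $S$, one can produce in time
$\Gamma^{O(1)}$ a list $\mathcal Q$ of convex quadratic functions with the
following property. For every $s\in S$ and every $c$ with $w_S(c)=1$, there are
$q\in\mathcal Q$ and a permutation $\pi$ such that
\begin{equation}\label{eq:key}
\ip{\pi c}{\pi s-s'}\le q(s')-q(\pi s)+\frac\eps2\qquad\text{for all }s'\in\conv(S).
\end{equation}
\end{proposition}

\begin{proof}
\emph{Coordinates.} For $s=(x_1,\dots,x_n,z)$, let $\bar x=\frac1n\sum_ix_i$.
Apply Lemma~\ref{lem:coords} to
\[
Y_1=\{x_1-\bar x\mid s\in S\},\qquad Y_2=\{(\bar x,z)\mid s\in S\},
\]
and call the resulting matrices $B_1$ and $B_2$. Fix $o\in Y_2$, and define the
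following affine functions of $s$:
\[
u_i=B_1^+(x_i-\bar x),\qquad v=B_2^+\bigl((\bar x,z)-o\bigr).
\]
If $s\in S$, the vectors $x_i-\bar x$ belong to $Y_1$ and sum to zero. Hence
they belong to $\conv(Y_1-Y_1)$. It follows that $\|u_i\|\le1$ and $\|v\|\le1$
on $\conv(S)$.

For $c=(c_1,\dots,c_n,c_0)$, let $\bar c=\frac1n\sum_{i=1}^nc_i$,
$a_i=B_1\tr(c_i-\bar c)$, and $b=B_2\tr(n\bar c,c_0)$. For $s,s'\in\conv(S)$ we
then have
\begin{equation}\label{eq:split}
\ip{c}{s-s'}=\sum_{i=1}^n\ip{a_i}{u_i-u_i'}+\ip{b}{v-v'}.
\end{equation}

\emph{The list.} Let $\beta=2(d+p)3^{d+p}$ and $\delta=1/(\beta n)$, and let
$\rho$ and $\eta$ be as in Lemma~\ref{lem:tuples}. The list $\mathcal Q$
consists of the functions
\begin{equation}\label{eq:q}
q(s)=\frac12\sum_{l=0}^L\tau_l\sum_{i\in J_l}\|E_lu_i-\zeta_i\|^2+\frac12\|v-\zeta_0\|^2,
\end{equation}
where the parameters range as follows:
\begin{itemize}
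\item $\tau_0\ge\dots\ge\tau_L$ are powers of two in $[2^{-L},1]$;
\item $(E_0,\dots,E_L)$ belongs to $\mathcal E$;
\item $(\zeta_i)_{i\in J_l}$ belongs to $\mathcal F_{|J_l|}$ for each $l$;
\item $\zeta_0$ belongs to a grid that has a point within $\sqrt\eta$ of each
point of $[-1-\beta,1+\beta]^{d+p}$.
\end{itemize}
There are $\binom{2L+1}{L}\le2n^2$ choices of $\tau$, $n^{O(1)}$ choices of $E$,
and $\eps^{-O(1)}$ choices of $\zeta_0$. The function $m\log(1+M/m)$ increases
with $m$, and $|J_l|\le2^l$. So \eqref{eq:condense} gives
\[
\sum_l\log|\mathcal F_{|J_l|}|
=O\Bigl(\sum_l2^l\log(1+M/2^l)\Bigr)
=O\Bigl(\sum_{i=1}^n\log(1+M/i)\Bigr)=O(\log\Gamma).
\]
Thus $|\mathcal Q|\le\Gamma^{O(1)}$.

\emph{Bounds on the objective.} Let $w_S(c)=1$. For any $s\in S$, the matrix
\[
A_{ij}=\ip{a_i}{u_j}=\ip{c_i-\bar c}{x_j-\bar x}
\]
has zero row and column sums. Each sum $\sum_iA_{i\pi(i)}$ is the value of $c$
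at a permutation of $s$, minus the average of these values over all
permutations. It is therefore at most $1$ in absolute value, and
Lemma~\ref{lem:order} applies. In particular, $|\ip{c_i-\bar c}{y}|\le1$ for all
$y\in Y_1$. The average just mentioned equals $\ip{(n\bar c,c_0)}{(\bar x,z)}$,
so this quantity varies by at most $1$ over $Y_2$. By the form of the columns of
$B_1$ and $B_2$, we conclude that $\|a_i\|\le\beta$ and $\|b\|\le\beta$.

\emph{Choice of $q$.} Now fix $s\in S$. Permute the blocks of $s$ and $c$
together, as in Lemma~\ref{lem:order}. Let $\tau_l$ be the least power of two
that is at least $\max\{\gamma_{2^l},2^{-L}\}$. This sequence is admissible, and
\eqref{eq:condense} gives
\begin{equation}\label{eq:tau}
\sum_l2^l\tau_l\le\sum_l2^l\bigl(2\gamma_{2^l}+2^{-L}\bigr)\le34.
\end{equation}
Take $(E_l)$ from Lemma~\ref{lem:frames}. For $i\in J_l$ we have
$\|E_lu_i\|\le1$. Since $\delta\|a_i\|\le1/n\le\tau_l$, we also have
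$\|E_l\itr a_i\|\le2^{d+2}\tau_l$. Hence the vectors
\[
\xi_i=E_lu_i+\tau_l^{-1}E_l\itr a_i\qquad(i\in J_l)
\]
have norm at most $\rho$. Permute $s$ and $c$ once more, within each level, so
that $\sum_{i\in J_l}\|\xi_i-\zeta_i\|^2\le\eta2^l$ for a tuple from
Lemma~\ref{lem:tuples}. Choose $\zeta_0$ with $\|v+b-\zeta_0\|^2\le\eta$. This
determines $q$. Let $\pi$ be the composite permutation. From here on, $u_i$ and
$a_i$ refer to $\pi s$ and $\pi c$.

For any vectors $y,y',g,\zeta$,
\[
\ip{g}{y-y'}\le\tfrac12\|y'-\zeta\|^2-\tfrac12\|y-\zeta\|^2+\tfrac12\|y+g-\zeta\|^2,
\]
because the right side exceeds the left by $\frac12\|y'+g-\zeta\|^2$. For
$i\in J_l$, apply this to $(E_lu_i,E_lu_i',\tau_l^{-1}E_l\itr a_i,\zeta_i)$ and
multiply by $\tau_l$. Apply it also to $(v,v',b,\zeta_0)$. Adding these
inequalities and using \eqref{eq:split} and \eqref{eq:tau}, we obtain
\[
\ip{\pi c}{\pi s-s'}\le q(s')-q(\pi s)+\tfrac12(34\eta+\eta),
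\]
which is \eqref{eq:key}.
\end{proof}

Our main theorem states that a few points of $S$, together with their
permutations, are nearly optimal for all objectives at once.

\begin{theorem}\label{thm:core}
For all $d\ge1$ and $p\ge0$ there is a constant $\kappa$ with the following
property. Every nonempty compact permutation-invariant set
$S\subseteq(\R^d)^n\times\R^p$ has a subset $T$ with $|T|\le\Gamma^\kappa$ and
\begin{equation}\label{eq:core}
\max_{t\in T}\ \max_\pi\ \ip{c}{\pi t}\ge h_S(c)-\eps\,w_S(c)\qquad\text{for all }c.
\end{equation}
Given a $\theta$-oracle for $S$ with $\theta\le\eps/(\kappa n^3)$, such a set can
be found in time $\Gamma^\kappa$.
\end{theorem}

\begin{proof}
Suppose that, for each $q\in\mathcal Q$, the set $\conv(T)$ contains a point
$s_q$ with $q(s_q)\le\min_Sq+\eps/2$. We claim that \eqref{eq:core} holds. This
is clear if $w_S(c)=0$, so let $w_S(c)=1$. Let $s$ maximize $c$ over $S$, and
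take $q$ and $\pi$ from Proposition~\ref{prop:quadratics}. Since $\pi s\in S$,
inequality \eqref{eq:key} gives $\ip{\pi c}{s_q}\ge h_S(c)-\eps$. Some $t\in T$
then has $\ip{c}{\pi^{-1}t}\ge h_S(c)-\eps$, which proves the claim. For
existence, let $T$ contain one minimizer over $S$ of each $q\in\mathcal Q$.

For the algorithm, we minimize each $q$ over $\conv(S)$ by the Frank--Wolfe
method; see \cite{Jag}. In \eqref{eq:q} we have $\tau_l\le1$, $\|E_l\|=O(n)$,
and $\|\zeta_i\|=O(1)$. So one number $\Omega=O(n^3)$ bounds both
$w_S(\nabla q(s))$ and $q(s')-q(s)-\ip{\nabla q(s)}{s'-s}$ for all
$s,s'\in\conv(S)$. Start from $s^0\in S$. Let $t^j$ be the answer of the oracle
to $-\nabla q(s^j)$, and put $s^{j+1}=s^j+\alpha_j(t^j-s^j)$ with
$\alpha_j=2/(j+2)$. The errors $e_j=q(s^j)-\min_{\conv(S)}q$ satisfy
\[
e_{j+1}\le(1-\alpha_j)e_j+\alpha_j\theta\Omega+\alpha_j^2\Omega.
\]
By induction, $e_j\le\theta\Omega+4\Omega/(j+2)$ for $j\ge1$. If $\kappa$ is
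large enough, this is at most $\eps/2$ after $O(n^3/\eps)$ steps. Let $T$
consist of all the answers $t^j$.
\end{proof}

\begin{theorem}\label{thm:lp}
Fix $d$ and $p$. Every nonempty compact permutation-invariant set
$S\subseteq(\R^d)^n\times\R^p$ has an $\eps$-relaxation with a linear
formulation of size $\Gamma^{O(1)}\le n^{O(\eps^{-d/2})}$. Given a
$\theta$-oracle with $\theta\le\eps/(2\kappa n^3)$, the formulation can be
computed in time $\Gamma^{O(1)}$.
\end{theorem}

\begin{proof}
Take $T$ from Theorem~\ref{thm:core} with accuracy $\eps/2$, and let $P$ be the
convex hull of all permutations of points of $T$. Write $t=(X^t,z^t)$, where the
rows of $X^t\in\R^{n\times d}$ are the blocks of $t$. By Birkhoff's theorem,
\[
P=\Bigl\{\Bigl(\sum_{t\in T}D_tX^t,\ \sum_{t\in T}\lambda_tz^t\Bigr)\Bigm|
D_t\in\R^{n\times n}_+,\ D_t\mathbf 1=D_t\tr\mathbf 1=\lambda_t\mathbf 1,\
\sum_{t\in T}\lambda_t=1\Bigr\}.
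\]
Let $R=\{(1+\eps)y-\eps y'\mid y,y'\in P\}$. This set has a linear formulation
of size $2n^2|T|$, and $h_R=h_P+\eps w_P$. Since $P\subseteq\conv(S)$, we have
$h_R\le h_S+\eps w_S$. On the other hand, $h_P\ge h_S-\frac\eps2w_S$, and so
$w_P\ge(1-\eps)w_S\ge\frac12w_S$. Hence $h_R\ge h_S$, which shows that
$R\supseteq S$. Finally, $\Gamma\le(n+1)^M$.
\end{proof}

For example, let $S\subseteq\R^n$ be compact and permutation-invariant, and let
$f_1,\dots,f_d$ be continuous functions of one variable. Replacing each $x_i$ by
the block $(f_1(x_i),\dots,f_d(x_i))$, we obtain a single linear program that
serves all separable objectives $\sum_{i,j}c_{ij}f_j(x_i)$.

\section{Lower bounds for semidefinite relaxations}\label{sec:lower}

In this section, we show that the size in Theorem~\ref{thm:lp} is optimal up to
a constant power. We construct many separated orbits and show that small
formulations cannot realize all unions of them. The counting method is due to
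Rothvo\ss{} \cite{Rot} and, in the semidefinite case, to Bri\"et, Dadush, and
Pokutta \cite{BDP}. We prove the version that we need.

\begin{lemma}\label{lem:count}
Let $s^1,\dots,s^N\in\R^D$ and $0<\delta\le1$. Suppose that, for every nonempty
$J\subseteq\{1,\dots,N\}$, a subset $R_J$ of the unit ball has a semidefinite
formulation of size at most $r$, contains $s^k$ for $k\in J$, and has distance
at least $\delta$ from $s^k$ for $k\notin J$. Then
\[
N\le1+(r^4+2Dr^2)\log_2(17r^2/\delta).
\]
\end{lemma}

\begin{proof}
Fix $J$. For $k\in J$, let $Y_k\succeq0$ be a feasible matrix with image $s^k$.
Restrict these matrices to the range of $\sum_kY_k$. Let $Y^*$ maximize the
determinant over their convex hull, and apply a congruence that sends $Y^*$ to
the identity. By the optimality of $Y^*$, we then have $\trc(Y_k-I)\le0$. Append
a common identity block to make the order $r$. Now $\trc Y_k\le r$, so
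$\|Y_k-I\|_F\le2r$.

The affine hull $\mathcal H$ of the new matrices contains $I$. The formulation
induces an affine map $\varphi$ on $\mathcal H$ that sends $Y_k$ to $s^k$ and
sends positive semidefinite matrices into $R_J$. Let $\Pi$ be the orthogonal
projector from the symmetric matrices onto $\mathcal H-I$. Put $o=\varphi(I)$
and $FZ=\varphi(I+\Pi Z)-o$. Then
\begin{enumerate}
\item[(a)] $o+FZ\in R_J$ whenever $I+\Pi Z\succeq0$;
\item[(b)] each $s^k$ with $k\in J$ has this form for some $Z$ with $\|Z\|_F\le2r$.
\end{enumerate}
By (a), the points $o\pm FZ$ lie in the unit ball when $\|Z\|_F\le1$. So the
triple $(o,F,\Pi)$ lies in the unit ball of the norm
$\max\{\|o\|,\|F\|,\|\Pi\|\}$, in a space of dimension at most $r^4+2Dr^2$.

Suppose that the triples of $J$ and $J'$ are within $\mu=\delta/(8r^2)$ of each
other. Let $k\in J$, take $Z$ from (b), and put $Z'=Z/(1+2r\mu)$. Then
$I+\Pi'Z'\succeq0$, and
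\[
\|o'+F'Z'-s^k\|\le\mu+2r\mu+4r^2\mu<\delta.
\]
By (a), $k\in J'$. By symmetry, $J=J'$. Thus the $2^N-1$ triples are pairwise
more than $\mu$ apart. A comparison of volumes gives
$2^N-1\le(1+2/\mu)^{r^4+2Dr^2}$, and the lemma follows.
\end{proof}

We also use the Gilbert--Varshamov bound. Over an alphabet of size $Q\ge2$, at
most $2^{0.47H}Q^{0.1H}$ words of length $H$ differ from a given word in fewer
than $H/10$ positions. Greedy selection therefore gives a \emph{code} of at
least $Q^{0.4H}$ words that pairwise differ in at least $H/10$ positions.

\begin{lemma}\label{lem:packing}
Fix $d$. If $n$ is large enough and $\eps$ is small enough, there are
$N\ge\Gamma^{\Omega(1)}$ nonnegative unit vectors $s^1,\dots,s^N\in(\R^d)^n$
such that $\ip{s^j}{\pi s^k}\le1-3\eps$ for all $j\ne k$ and all $\pi$.
\end{lemma}

\begin{proof}
Let $m$ be the largest even integer with $960dm^2\eps\le1$, so that $M=O(m^d)$.
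Let $G=\{1,1+\frac1m,\dots,2-\frac1m\}^d$. For $l\ge0$, call the points of
$2^{-l}G$ the \emph{sites of scale $l$}. A site of scale $l$ has distance at
least $2^{-l}/(2m)$ from the origin and from every other site. We form $H$
disjoint groups, each consisting of $Q$ sites of one scale.

If $n<m^d/2$, take $H=n$ groups of scale $0$, with $Q=\lfloor m^d/n\rfloor$. By
\eqref{eq:psi}, $\psi(n,m^d)\le3n\log(2+Q)=O(H\log Q)$.

If $n\ge m^d/2$, let $k\ge1$ be the largest integer with
$\frac12m^d\sum_{l<k}4^l\le n$. Split the sites of each scale $l<k$ into pairs.
Thus $Q=2$ and $H=km^d/2$. The maximality of $k$ gives $n\le4^km^d$, so again
$\psi(n,m^d)\le3m^d\log(1+4^k)=O(H\log Q)$.

In both cases $\log\Gamma=O(H\log Q)$ and $m\le2QH$. Also
$H\ge\min\{n,m^d/2\}$, so $H$ is large.

A word $\omega$ of a code selects one site from each group. Let $x^\omega$ have
$4^l$ blocks equal to each selected site of scale $l$, and let its other blocks
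be zero. Then $\|x^\omega\|^2$ is a positive multiple of $m^{-2}$ and is at most
$4dH$. It takes at most $4dm^2H\le16dQ^2H^3\le Q^{0.1H}$ values. Keep at least
$Q^{0.3H}$ words for which it takes the same value.

Suppose that $\omega$ and $\omega'$ differ in a group of scale $l$. The site
selected by $\omega$ does not occur in $x^{\omega'}$. Its $4^l$ blocks therefore
contribute at least $1/(4m^2)$ to $\|x^\omega-\pi x^{\omega'}\|^2$, for every
$\pi$. Summing over groups, this squared distance is at least $H/(40m^2)$. After
scaling to unit length, it is at least $1/(160dm^2)\ge6\eps$, as required.
\end{proof}

\begin{theorem}\label{thm:lower}
For every $d\ge1$ there are $\kappa',\eps_0,n_0>0$ with the following property.
For all $n\ge n_0$ and $\eps\le\eps_0$, there is a finite sign- and
permutation-invariant set $S\subseteq(\R^d)^n$ such that every semidefinite
formulation of an $\eps$-relaxation of $S$ has size at least $\Gamma^{\kappa'}$.
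\end{theorem}

\begin{proof}
Take $s^1,\dots,s^N$ from Lemma~\ref{lem:packing}. For nonempty $J$, let $S_J$
consist of the points obtained from $s^k$, $k\in J$, by permuting blocks and
changing signs of entries. Suppose that every $S_J$ has an $\eps$-relaxation
$R_J$ of size at most $r$. Then $R_J$ lies in the ball of radius $1+2\eps\le2$.

Let $k\notin J$. Since all the $s^j$ are nonnegative, changes of sign cannot
increase their inner products. So $h_{S_J}(s^k)\le1-3\eps$ and
$h_{R_J}(s^k)\le1-\eps$. Hence $s^k$ has distance at least $\eps$ from $R_J$.
The set $S_J$ is full-dimensional, so $nd\le r^2$. Lemma~\ref{lem:count},
applied after scaling by $1/2$, gives
\[
\Gamma^{\Omega(1)}\le N\le1+3r^4\log_2(34r^2/\eps).
\]
Since $1/\eps\le\Gamma^2$ and $\Gamma$ is large, $r\ge\Gamma^{\Omega(1)}$.
\end{proof}

\subsection{Limits of the convexification theorem}

For sets without central symmetry, one might ask that the relaxation lie in a
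small dilate of $\conv(S)$ about its centroid. This is too much to ask already
for blocks of three variables.

\begin{proposition}\label{prop:dilate}
For large $n$, there is a finite permutation-invariant set $S\subseteq(\R^3)^n$,
whose convex hull has its centroid at the origin, such that every semidefinite
formulation of a set $R$ with $\conv(S)\subseteq R\subseteq1.04\conv(S)$ has
size $\exp(\Omega(n^{1/3}))$.
\end{proposition}

\begin{proof}
Let $H=\lfloor(n/81)^{1/3}\rfloor$. A word $\omega$ of a binary code of length
$H$ selects $t_j\in\{2j-1,2j\}$ for $j=1,\dots,H$. Let $s^\omega$ have the
blocks $(1,t_j,t_j^2)$, followed by $n-H$ equal blocks that make the sum of all
blocks zero. Let $c^\omega$ have the blocks $(1-t_j^2,2t_j,-1)$, followed by
zeros. The inner product of $(1,t,t^2)$ and $(1-t'^2,2t',-1)$ is $1-(t-t')^2$.
The inner product of one of the $n-H$ equal blocks with any objective block is
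at most $4H^3/(n-H)\le1/20$. Hence
\[
\ip{c^\omega}{s^\omega}=H,\qquad
\ip{c^{\omega'}}{\pi s^\omega}\le0.9H+0.05H\quad(\omega'\ne\omega).
\]
For a nonempty set $J$ of words, let $S_J$ consist of the permutations of
$s^\omega$, $\omega\in J$. The centroid of its hull has equal blocks that sum to
zero, so it is the origin. For $\omega\notin J$, the objective $c^\omega$ is at
most $0.988H$ on $1.04\conv(S_J)$. All vectors involved have norm $n^{O(1)}$.
After scaling, Lemma~\ref{lem:count} applies with $N\ge2^{0.4H}$, $D=3n$, and
$\delta=n^{-O(1)}$.
\end{proof}

The theorem also fails for the action $X\mapsto PXP\tr$ of permutation matrices
on symmetric matrices, which is the symmetry of the rank-one sets studied in
\cite[Section~5]{KTR}.

\begin{proposition}\label{prop:pairs}
For large $n$, some finite set of symmetric $n\times n$ matrices is invariant
under this action and has no $\frac18$-relaxation with a semidefinite
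formulation of size below $2^{\Omega(n^2)}$.
\end{proposition}

\begin{proof}
Let $D=n(n+1)/2$. At most a fraction $e^{-D/8}$ of the unit sphere of $\R^D$ has
inner product above $\frac12$ with a given unit vector. So we can greedily
select $N\ge e^{D/8}/(2\,n!)=2^{\Omega(n^2)}$ matrices $X^k$ of unit Frobenius
norm with $|\ip{X^j}{PX^kP\tr}|\le\frac12$ for all $j\ne k$ and all $P$. A
$\frac18$-relaxation of $\{\pm PX^kP\tr\mid k\in J,\ P\text{ a permutation
matrix}\}$ lies in the ball of radius $2$. It has distance at least $\frac14$
from each $X^k$ with $k\notin J$. Now apply Lemma~\ref{lem:count}.
\end{proof}

\section{Norms and sets of matrices defined by their spectra}\label{sec:spectral}

In this section $d=1$, so that $\Gamma=n^{\Theta(1/\sqrt\eps)}$ for $n\ge M^2$.
An \emph{ordered norm} is a function $\sum_it_i|x|_{[i]}$, where
$t_1\ge\dots\ge t_n\ge0$, $t\ne0$, and $|x|_{[i]}$ is the $i$th largest absolute
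value of an entry of $x$.

\begin{corollary}\label{cor:norms}
For every sign- and permutation-invariant norm $f$ on $\R^n$, there is a maximum
$g$ of $\Gamma^{O(1)}$ ordered norms with $(1-\eps)f\le g\le f$. For $n\ge n_0$
and $\eps\le\eps_0$, some such $f$ requires $\Omega(\Gamma^{\kappa'}/n^2)$
ordered norms.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:core}, with accuracy $\eps/2$, to the unit ball $S$ of
the dual norm. Here $h_S=f$ and $w_S=2f$, so
$g(x)=\max_{t\in T}\sum_i|t|_{[i]}|x|_{[i]}$ has the required property.
Conversely, let the unit ball of $f$ be the convex hull of the set in
Theorem~\ref{thm:lower}. The unit ball of $g$ is an $\eps$-relaxation of this
set. If $g$ is a maximum of $N$ ordered norms, duality for the assignment
problem gives that ball a linear formulation of size $O(Nn^2)$.
\end{proof}

For a permutation-invariant $S\subseteq\R^n$, let $S^\lambda$ be the set of
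symmetric $n\times n$ matrices whose vector of eigenvalues lies in $S$. If $S$
is also sign-invariant, let $S^\sigma$ be the set of $n\times n$ matrices whose
vector of singular values lies in $S$. The semidefinite formulations of
\cite[Section~3.2]{KTR} assume that the constraint on the sorted spectrum is
semidefinite-representable. The next result needs no such assumption.

\begin{corollary}\label{cor:spectral}
If $S$ is nonempty and compact, then $S^\lambda$ and $S^\sigma$ have
$\eps$-relaxations with semidefinite formulations of size $\Gamma^{O(1)}$. For
$n\ge n_0$ and $\eps\le\eps_0$, there is such an $S$ for which both require size
at least $\Gamma^{\kappa'}$.
\end{corollary}

\begin{proof}
The trace inequalities of Fan and von Neumann give
$h_{S^\lambda}(C)=h_S(\lambda(C))$ and $h_{S^\sigma}(C)=h_S(\sigma(C))$. The
same identities follow for $w$. Take $T$ from Theorem~\ref{thm:core} with
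accuracy $\eps/2$. Let $P$ be the convex hull of the matrices whose eigenvalues
are the entries of some $t\in T$, or whose singular values are the entries of
some $|t|$, respectively. As in the proof of Theorem~\ref{thm:lp}, the set
$(1+\eps)P-\eps P$ is an $\eps$-relaxation.

By \cite[Section~3.1]{KTR}, $P$ consists of the sums $\sum_tX_t$ for which there
are convex multipliers $\mu_t$ such that $\mu_tt$ majorizes $\lambda(X_t)$, or
$\mu_t|t|$ weakly majorizes $\sigma(X_t)$, respectively. Apart from trace
equations, these conditions are $O(n|T|)$ upper bounds on sums of largest
eigenvalues or singular values. Each has a semidefinite formulation of size
$n^{O(1)}$ \cite[Section~4.2]{BN}.

For the lower bound, apply the identities to diagonal matrices $C$. They show
that the diagonals of the matrices in an $\eps$-relaxation of $S^\lambda$ or
$S^\sigma$ form an $\eps$-relaxation of $S$. Now use Theorem~\ref{thm:lower}.
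\end{proof}

\section{Sparse PCA with several components}\label{sec:spca}

Let $d\le K\le n$. Sparse PCA with $d$ components on a common support maximizes
$\trc(V\tr\Sigma V)$, for a covariance matrix $\Sigma\succeq0$, over
\[
F=\{V\in\R^{n\times d}\mid V\tr V=I,\ V\text{ has at most }K\text{ nonzero rows}\}.
\]
For $d=1$, the convex hull of $F$ is the unit ball of the $K$-support norm
\cite{AFS,KTR}. For general $d$, Dey, Molinaro, and Wang \cite{DMW} gave convex
relaxations within factors $O(\sqrt{\log(2d)})$ and $1+\sqrt d$ of $\conv(F)$,
and used such relaxations in integer programs that produce dual bounds. When $d$
is fixed, the factor can be made arbitrarily close to one.

\begin{theorem}\label{thm:spca}
Fix $d$. For all $n$, $K$, and $\eps$, there is a polytope $R$ with a linear
formulation of size $n^{O(\eps^{-d/2})}$ such that
\[
\conv(F)\subseteq R\subseteq(1+\eps)\conv(F).
\]
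For every $\Sigma\succeq0$, the maximum of $\trc(V\tr\Sigma V)$ over $R$ is at
most $(1+\eps)^2$ times its maximum over $F$. The formulation can be computed
with $n^{O(\eps^{-d/2})}$ arithmetic operations and singular value
decompositions.
\end{theorem}

\begin{proof}
Regard the rows of $V$ as blocks. The set $F$ is compact and
permutation-invariant, and $F=-F$. The inclusions follow from
Theorem~\ref{thm:lp} with accuracy $\eps/2$. The second claim holds because the
objective is convex and homogeneous of degree two.

It remains to give a $\theta$-oracle that runs in time polynomial in $n$ and
$1/\theta$. Let $C\ne0$ have rows $c_i$, scaled so that $\max_i\|c_i\|=1$. Among
the matrices of $F$ supported on a set $I$ of $K$ rows, the maximum of
$\ip{C}{V}$ is
\[
\trc\Bigl(\Bigl(\sum_{i\in I}c_ic_i\tr\Bigr)^{1/2}\Bigr),
\]
and a singular value decomposition gives a maximizer. In particular,
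$w_F(C)\ge2$. Round the entries of $C$ to multiples of $\theta/(nd)$. This
changes $\ip{C}{V}$ by at most $\theta$ on $F$. After rounding, the matrices
$\sum_{i\in I}c_ic_i\tr$, over all sets $I$, take $(n/\theta)^{O(1)}$ values.
Dynamic programming over $i$ lists the values attained for each cardinality,
with one set $I$ for each. We thus maximize the rounded objective exactly. The
maximizer loses at most $2\theta\le\theta\,w_F(C)$ in the original objective.
\end{proof}

Theorem~\ref{thm:spca} convexifies the feasible set. Maximizing the convex
objective over $R$ remains a nonconvex problem, so the theorem does not give an
approximation scheme for sparse PCA itself.

\section{Conclusion}

For blocks of fixed dimension, permutation-invariance alone gives every compact
set a linear relaxation of polynomial size at any fixed accuracy, measured
relative to the range of the objective. For large $n$ and small $\eps$, the
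worst-case size is $\binom{n+M}{n}^{\Theta(1)}$ with
$M=\lceil\eps^{-d/2}\rceil$, for linear and semidefinite formulations alike. The
constants in the two exponents do not match, and the upper one grows quickly
with $d$, so the formulations are not practical as they stand. The hard sets are
obtained by counting and are not explicit. It would be useful to know the best
constant for $d=1$, and whether generating the points of $T$ only when they are
needed keeps the formulation small on the sets that arise in global
optimization.

\end{document}
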